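\documentclass[12pt]{scrartcl}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}

\title{An elementary proof of the central limit theorem for the
Metropolis--Hastings importance sampling estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

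\begin{abstract}
The Metropolis--Hastings (MH) importance sampling estimator is a weighted
average over all states proposed by the MH algorithm. Rudolf and Sprungk showed
that it satisfies a central limit theorem whose variance is free of
autocorrelations. Their proof rests on the theory of Harris chains and on the
Maxwell--Woodroofe theorem. We give a short proof which follows the textbook
computation with characteristic functions for independent summands. It uses no
recurrence theory, no ergodic theorem and no central limit theorem for Markov
chains or martingales. The dependence between the summands is handled by one
telescoping sum of squares. The state space, the moment condition and the
initial distribution are as general as in the original result. We also make
explicit a necessary proviso: a chain started outside the support of the target
may never produce a positive weight, and such runs have to be excluded.
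\end{abstract}

\section{Introduction}

\emph{Motivation.}
Let $\mu_0$ be a $\sigma$-finite measure on a measurable space
$(G,\mathcal G)$, let $\rho\colon G\to[0,\infty)$ be measurable with
$Z:=\int_G\rho\,\dint\mu_0\in(0,\infty)$, and consider the probability measure
\[
  \mu(\dint x):=\frac{\rho(x)}{Z}\,\mu_0(\dint x).
\]
One wants to approximate $\E_\mu(f):=\int_G f\,\dint\mu$ without knowing $Z$.
The Metropolis--Hastings (MH) algorithm draws, at its current state $X_k$, a
proposal $Y_k\sim P(X_k,\cdot)$ and then either moves there or stays. Instead
of averaging $f$ over the states one can average it over the proposals, with
importance weights. This gives the \emph{MH importance sampling estimator}
\begin{equation}\label{eq:A}
  A_n(f):=\frac{\sum_{k=1}^n w(X_k,Y_k)f(Y_k)}{\sum_{k=1}^n w(X_k,Y_k)},
  \qquad
  w(x,y):=\frac{\dint\mu}{\dint P(x,\cdot)}(y),
\end{equation}
in which $Z$ cancels. The main theorem of Rudolf and Sprungk
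\cite[Theorem~15]{RS20} is a central limit theorem (CLT) for $A_n(f)$ with
asymptotic variance
\begin{equation}\label{eq:sigma}
  \sigma_A^2(f):=\int_G\int_G (f(y)-\E_\mu(f))^2\,w(x,y)\,
  \mu(\dint y)\,\mu(\dint x).
\end{equation}
As they point out, independent pairs $(X_k,Y_k)$ would lead to the same
variance. This suggests that the proof for independent summands should
almost suffice.

\emph{Main Result.}
We show that it does. In Theorem~\ref{thm:CLT} we prove, under the positivity
assumption on $P$ made in \cite{RS20}, that
\[
  \sqrt n\,(A_n(f)-\E_\mu(f))\ \xrightarrow[n\to\infty]{\mathcal D}\
  \mathcal N(0,\sigma_A^2(f))
\]
for every $f\in L^1(\mu)$ with $\sigma_A^2(f)<\infty$ and every initial
distribution.\footnote{Runs in which \eqref{eq:A} equals $0/0$ for all $n$ are
excluded by conditioning. They have probability zero if $\rho(X_1)>0$ almost
surely. For other initial distributions this proviso, which is not stated in
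\cite{RS20}, cannot be dropped, see Example~\ref{ex:escape}.}
The proof has three steps:
\begin{itemize}
\item Lemma~\ref{lem:mix}: The powers of the MH transition operator converge
strongly in $L^1(\mu)$, because a certain sum of squares telescopes.
\item Lemma~\ref{lem:start}: The initial distribution does not matter, because
an accepted proposal has a density.
\item Lemma~\ref{lem:char}: In the stationary case the characteristic functions
of the partial sums satisfy
$\varphi_{k+1}=(1-\sigma^2\theta^2/2)\varphi_k+o(\theta^2)$, just as for
independent summands.
\end{itemize}
Apart from basic measure theory, we use only L\'evy's continuity theorem and
Slutsky's theorem.

\emph{Related literature.}
For normalized densities the estimator goes back to Casella and Robert
\cite{CR96}, and Schuster and Klebanov \cite{SK18} study a variant with other
weights. The only proof of the CLT for $A_n$ known to us is that of
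\cite{RS20}. It factorizes the transition operator of the augmented chain
$(X_k,Y_k)_{k\in\N}$ and shows, following \cite{VHF20}, that this chain
inherits irreducibility and Harris recurrence, which for the MH chain are
quoted from \cite{MT96,Tie94}. It then applies the CLT of Maxwell and Woodroofe
\cite{MW00}, and takes from \cite[Chapter~17]{MT93} both the law of large
numbers and the passage to an arbitrary initial distribution.

Existing results allow one to shorten that route. The summands are martingale
differences, so the theorem of Billingsley and Ibragimov \cite{Bil61,Ibr63} can
replace \cite{MW00}, and Asmussen and Glynn \cite{AG11} as well as Forr\'e
\cite{For26} give direct approaches to the convergence of MH chains. A proof
assembled in this way still depends on a martingale CLT and on the ergodic
theorem, and we need neither. The CLT of Delyon and Portier
\cite[Theorem~1]{DP18} for adaptive importance sampling does not apply here,
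since it requires convergent conditional variances and moments of order larger
than two.

The ideas we combine have the following origins. That the weighted summands
are conditionally centered is the key computation in \cite{RS20}, and it is
well known in adaptive importance sampling, see \cite[Lemma~1]{DP18}. The
conclusion of Lemma~\ref{lem:mix} is classical, see \cite{Tie94,For26}, and
exploiting the monotonicity of the $L^2$-norms of the iterates is a standard
device for Markov operators, see \cite{Fog69}. Waiting for the first acceptance,
as in Lemma~\ref{lem:start}, is the argument of \cite[Theorem~8]{RR06}, which
reproves a result of \cite{Tie94}. The second part of Lemma~\ref{lem:char} is a
special case of the Billingsley--Ibragimov theorem, and expanding a
characteristic function one increment at a time is the classical approach to
such results, see \cite{Bil61}. Our contribution is the short and complete
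argument, in which Lemma~\ref{lem:mix} takes the place of all the limit theory
above.

\emph{Outline.}
Section~\ref{sec:prelim} describes the MH algorithm and proves the one
convergence property that we need. Section~\ref{sec:est} contains the proof of
the CLT and, as a by-product, the strong law of large numbers. We close with
some comments in Section~\ref{sec:concl}.

\section{Preliminaries on Markov chain Monte Carlo}\label{sec:prelim}

We write $G_+:=\{x\in G:\rho(x)>0\}$, so that $\mu(G_+)=1$, and denote the norm
of $L^1(\mu)$ by $\norm{\cdot}_1$.

\subsection{The Metropolis--Hastings algorithm}

Throughout the paper the proposal kernel $P$ satisfies the following condition,
which is \cite[Assumption~1]{RS20}.

\begin{assumption}\label{ass}
There is a measurable $p\colon G\times G\to[0,\infty)$ such that
$P(x,\dint y)=p(x,y)\mu_0(\dint y)$ for all $x\in G$, and $p(x,y)>0$ whenever
$y\in G_+$.
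\end{assumption}

The acceptance probability is
\[
  \alpha(x,y):=\min\left\{1,\frac{\rho(y)p(y,x)}{\rho(x)p(x,y)}\right\}
  \quad\text{if }\rho(x)p(x,y)>0,
  \qquad \alpha(x,y):=1\quad\text{otherwise}.
\]

\begin{algorithm}
Draw $X_1$ from an initial distribution and repeat for $k=1,2,\dots$:
\begin{enumerate}
\item Given the past, draw independently $Y_k\sim P(X_k,\cdot)$ and a uniform
$U_k\in(0,1)$.
\item If $U_k<\alpha(X_k,Y_k)$, \emph{accept} $Y_k$ and put $X_{k+1}:=Y_k$.
Otherwise put $X_{k+1}:=X_k$.
\end{enumerate}
\end{algorithm}

Let $\mathcal F_k:=\sigma(X_1,Y_1,U_1,\dots,Y_k,U_k)$ for $k\geq0$. Then
$X_{k+1}$ is $\mathcal F_k$-measurable and, given $\mathcal F_k$, the sequence
$(X_j,Y_j)_{j>k}$ is a run of the algorithm started at $X_{k+1}$. We refer to
this as the Markov property.

For $x\in G_+$ the definition of $\alpha$ gives
\begin{equation}\label{eq:a}
  \alpha(x,y)P(x,\dint y)=a(x,y)\mu(\dint y),
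  \qquad
  a(x,y):=Z\min\left\{\frac{p(x,y)}{\rho(y)},\frac{p(y,x)}{\rho(x)}\right\},
\end{equation}
where both measures vanish outside $G_+$. The function $a$ is symmetric and
strictly positive on $G_+\times G_+$. Hence the transition kernel $K$ of
$(X_k)_{k\in\N}$ satisfies
\begin{equation}\label{eq:K}
  K(x,\dint y)=a(x,y)\mu(\dint y)+b(x)\delta_x(\dint y),\qquad x\in G_+,
\end{equation}
with rejection probability $b(x)<1$, and the measure
$K(x,\dint y)\mu(\dint x)$ is symmetric.

Put $\K g(x):=\int_G g(y)K(x,\dint y)$. By the symmetry, if $X_1$ has density
$q$ w.r.t.~$\mu$, then $X_{\ell+1}$ has density $\K^\ell q$. In particular
$\mu$ is stationary, so that $\K$ is a contraction on $L^1(\mu)$ which
preserves $\E_\mu$. We write $\P^*$ and $\E^*$ for probability and expectation
when $X_1\sim\mu$. By the Markov property, $(X_k,Y_k)_{k\in\N}$ is a stationary
sequence under $\P^*$.

\subsection{Convergence of the transition operator}

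\begin{lemma}\label{lem:mix}
For every $g\in L^1(\mu)$ we have $\norm{\K^ng-\E_\mu(g)}_1\to0$ as
$n\to\infty$.
\end{lemma}

\begin{proof}
Since $\K$ is a contraction and bounded functions are dense, we may assume that
$g$ is bounded and $\E_\mu(g)=0$. Put $g_n:=\K^ng$. As $g_{n+1}(x)$ is the mean
of $g_n$ under $K(x,\cdot)$, stationarity and \eqref{eq:K} give
\begin{align*}
  \E_\mu(g_n^2)-\E_\mu(g_{n+1}^2)
  &=\int_G\int_G (g_n(y)-g_{n+1}(x))^2\,K(x,\dint y)\,\mu(\dint x)\\
  &\geq\int_G\int_G (g_n(y)-g_{n+1}(x))^2\,a(x,y)\,\mu(\dint y)\,\mu(\dint x).
\end{align*}
The left-hand sides sum to at most $\E_\mu(g^2)$. Since $a>0$, it follows that
$g_n(y)-g_{n+1}(x)\to0$ for $\mu\otimes\mu$-almost all $(x,y)$. By
$\E_\mu(g_n)=0$ and bounded convergence,
\[
  \norm{g_{n+1}}_1\leq\int_G\int_G\abs{g_{n+1}(x)-g_n(y)}\,
  \mu(\dint y)\,\mu(\dint x)\longrightarrow0.
  \qedhere
\]
\end{proof}

\section{The MH importance sampling estimator}\label{sec:est}

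We fix the version $w(x,y):=\rho(y)/(Zp(x,y))$ for $y\in G_+$, and $w(x,y):=0$
otherwise. Then
\begin{equation}\label{eq:w}
  w(x,y)P(x,\dint y)=\mu(\dint y)\qquad\text{for every }x\in G.
\end{equation}

\begin{definition}
For $f\in L^1(\mu)$ let $A_n(f)$ be given by \eqref{eq:A}, with $A_n(f):=0$ if
the denominator vanishes. The event that the denominator is eventually positive
is
\[
  \Omega_+:=\{Y_k\in G_+\text{ for some }k\in\N\}.
\]
We write $\P_+$ and $\E_+$ for probability and expectation given $\Omega_+$.
\end{definition}

Note that $\P(\Omega_+)\geq\P(Y_1\in G_+)>0$ by Assumption~\ref{ass}.

\subsection{Reduction to the stationary case}

Let $F_m\in\mathcal F_m$ be the event that at least one of $Y_1,\dots,Y_m$ lies
in $G_+$ and is accepted. These events increase with $m$, they are contained in
$\Omega_+$, and $\P(F_1)>0$.

\begin{lemma}\label{lem:start}
For any initial distribution the following holds.
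\begin{enumerate}
\item\label{it:dens}
The events $\Omega_+$, $\bigcup_k\{X_k\in G_+\}$ and $\bigcup_mF_m$ agree up to
null sets. Given $F_m$, the state $X_{m+1}$ has a density $q_m$ w.r.t.~$\mu$.
\item\label{it:transfer}
Let $h\colon G\times G\to\R$ be measurable, let $\theta_n\to0$ be real numbers
and put $T_n:=\exp(i\theta_n\sum_{k=1}^nh(X_k,Y_k))$. Then
$\E_+[T_n]-\E^*[T_n]\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{To \ref{it:dens}.:}
At a state outside $G_+$ every proposal is accepted, so the first event implies
the second. At $x\in G_+$ the probability of $j$ rejections in a row is
$b(x)^j\to0$, and by \eqref{eq:a} an accepted proposal lies a.s.\ in $G_+$. So
the second event a.s.\ implies the third, which implies the first.

On $F_m$ the state $X_{m+1}$ is one of $Y_1,\dots,Y_m$ and lies a.s.\ in $G_+$.
If $\mu(N)=0$, then $\mu_0(N\cap G_+)=0$, so that a.s.\ no proposal falls into
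$N\cap G_+$. Thus $\P(X_{m+1}\in N\mid F_m)=0$, and $q_m$ exists by the
Radon--Nikodym theorem.

\textbf{To \ref{it:transfer}.:}
Fix $m,\ell\in\N$ and let $T_n'$ be $T_n$ with the first $m+\ell$ summands
deleted. Then $T_n-T_n'\to0$ pointwise and boundedly. The state $X_{m+\ell+1}$
has density $\K^\ell q_m$ under $\P(\,\cdot\mid F_m)$ and density $1$ under
$\P^*$. Since $\abs{T_n'}=1$, the Markov property yields
\[
  \limsup_{n\to\infty}\abs{\E[T_n\mid F_m]-\E^*[T_n]}
  =\limsup_{n\to\infty}\abs{\E[T_n'\mid F_m]-\E^*[T_n']}
  \leq\norm{\K^\ell q_m-1}_1 .
\]
Letting $\ell\to\infty$, Lemma~\ref{lem:mix} shows that the left-hand side is
zero. Finally, $\abs{\E_+[T_n]-\E[T_n\mid F_m]}\leq2(1-\P_+(F_m))$ for all $n$,
and this bound tends to zero as $m\to\infty$.
\end{proof}

\subsection{Central limit theorem}

The two parts of the next lemma deal with the denominator and the numerator of
the estimator, respectively.

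\begin{lemma}\label{lem:char}
Let $h\colon G\times G\to\R$ be measurable with $\int_Gh(x,y)P(x,\dint y)=0$
for all $x\in G$. Put $D_k:=h(X_k,Y_k)$ and $M_k:=D_1+\dots+D_k$, with
$M_0:=0$, and let $t\in\R$.
\begin{enumerate}
\item\label{it:first}
If $\E^*\abs{D_1}<\infty$, then $\E^*[e^{itM_n/n}]\to1$.
\item\label{it:second}
If $\sigma^2:=\E^*[D_1^2]<\infty$, then
$\E^*[e^{itM_n/\sqrt n}]\to e^{-\sigma^2t^2/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\theta\in\R$ put $\varphi_k:=\E^*[e^{i\theta M_k}]$. Since
$\E^*[D_{k+1}\mid\mathcal F_k]=0$, we have
\begin{equation}\label{eq:step}
  \varphi_{k+1}-\varphi_k
  =\E^*\big[e^{i\theta M_k}\big(e^{i\theta D_{k+1}}-1-i\theta D_{k+1}\big)\big].
\end{equation}
Below, every $o(\cdot)$ refers to $\theta\to0$ and is uniform in $k\geq0$.
Recall that all $D_k$ have the same distribution under $\P^*$.

\textbf{To \ref{it:first}.:}
By $\abs{e^{is}-1-is}\leq\min\{2\abs s,s^2\}$ and dominated convergence,
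\eqref{eq:step} is $o(\abs\theta)$. Hence
$\abs{\varphi_n-1}\leq n\cdot o(\abs\theta)$, and we take $\theta=t/n$.

\textbf{To \ref{it:second}.:}
The function $v(x):=\int_Gh(x,y)^2P(x,\dint y)-\sigma^2$ belongs to $L^1(\mu)$,
with $\E_\mu(v)=0$ and $\E^*[D_{k+1}^2\mid\mathcal F_k]=\sigma^2+v(X_{k+1})$.
By $\abs{e^{is}-1-is+s^2/2}\leq\min\{s^2,\abs s^3\}$ and dominated convergence,
\eqref{eq:step} becomes
\begin{equation}\label{eq:rec}
  \varphi_{k+1}=\Big(1-\frac{\sigma^2\theta^2}{2}\Big)\varphi_k
  -\frac{\theta^2}{2}\,\E^*\big[e^{i\theta M_k}v(X_{k+1})\big]+o(\theta^2).
\end{equation}
We claim that the expectation in \eqref{eq:rec} is $o(1)$. Fix $m\in\N$ and put
$j:=\min\{k,m\}$. Then
\[
  \abs{\E^*\big[e^{i\theta M_{k-j}}v(X_{k+1})\big]}\leq\norm{\K^mv}_1 .
\]
Indeed, for $k\geq m$ conditioning on $\mathcal F_{k-m}$ turns $v(X_{k+1})$
into $\K^mv(X_{k-m+1})$, and for $k<m$ the left-hand side is
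$\abs{\E_\mu(v)}=0$. Replacing $M_{k-j}$ by $M_k$, and shifting the resulting
error by stationarity, we get
\[
  \sup_{k\geq0}\abs{\E^*\big[e^{i\theta M_k}v(X_{k+1})\big]}
  \leq\norm{\K^mv}_1
  +\max_{0\leq j\leq m}\E^*\big[\,|e^{i\theta M_j}-1|\,|v(X_{j+1})|\,\big].
\]
The maximum tends to zero as $\theta\to0$ by dominated convergence, and
$\norm{\K^mv}_1\to0$ as $m\to\infty$ by Lemma~\ref{lem:mix}. This proves the
claim.

Thus $\varphi_{k+1}=(1-\sigma^2\theta^2/2)\varphi_k+o(\theta^2)$. For small
$\theta$ the factor lies in $[0,1]$, so iterating from $\varphi_0=1$ gives
$\abs{\varphi_n-(1-\sigma^2\theta^2/2)^n}\leq n\cdot o(\theta^2)$. Now take
$\theta=t/\sqrt n$.
\end{proof}

\begin{theorem}[cf.~{\cite[Theorem~15]{RS20}}]\label{thm:CLT}
Suppose that Assumption~\ref{ass} holds and that $f\in L^1(\mu)$ is such that
$\sigma_A^2(f)$ from \eqref{eq:sigma} is finite. Then, for every initial
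distribution,
\[
  \sqrt n\,(A_n(f)-\E_\mu(f))\ \xrightarrow[n\to\infty]{\mathcal D}\
  \mathcal N(0,\sigma_A^2(f))
\]
under $\P_+$. Moreover, $\P_+=\P$ if and only if the MH chain a.s.\ visits
$G_+$. This holds in particular if $\rho(X_1)>0$ a.s.
\end{theorem}

\begin{proof}
By \eqref{eq:w} the functions
\[
  h_1(x,y):=w(x,y)-1,\qquad h_2(x,y):=w(x,y)(f(y)-\E_\mu(f))
\]
have integral zero w.r.t.~each $P(x,\cdot)$, and they satisfy
$\E^*\abs{h_1(X_1,Y_1)}\leq2$ and $\E^*[h_2(X_1,Y_1)^2]=\sigma_A^2(f)$.
Whenever the denominator is positive we have
\[
  \sqrt n\,(A_n(f)-\E_\mu(f))
  =\frac{n^{-1/2}\sum_{k=1}^nh_2(X_k,Y_k)}{1+n^{-1}\sum_{k=1}^nh_1(X_k,Y_k)}.
\]
Lemma~\ref{lem:char} gives the limits of the characteristic functions of the
two normalized sums under $\P^*$, and by Lemma~\ref{lem:start} the limits under
$\P_+$ are the same. By L\'evy's continuity theorem the numerator converges in
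distribution to $\mathcal N(0,\sigma_A^2(f))$ and the denominator in probability
to $1$. Slutsky's theorem yields the CLT. The statement on $\P_+=\P$ follows
from the first part of Lemma~\ref{lem:start}.
\end{proof}

\begin{remark}
In \cite{RS20} the CLT is stated under $\P$. If $\P(\Omega_+)=1$, this is
exactly Theorem~\ref{thm:CLT}. If $\P(\Omega_+)<1$, then with positive
probability the quotient \eqref{eq:A} is undefined for all $n$. Hence
Theorem~\ref{thm:CLT} covers every case in which the original statement has a
meaning. The second case is not visible in \cite{RS20} because Harris
recurrence is invoked on all of $G$, whereas it is guaranteed only on $G_+$,
compare the setting of \cite[Section~3]{RR06}. The following example shows that
this case does occur.
\end{remark}

\begin{example}\label{ex:escape}
Let $\mu_0$ be the Lebesgue measure on $G=\R^3$, let $\rho$ be the indicator
function of the unit ball $B$, let $P(x,\cdot)=\mathcal N(x,I_3)$, and start at
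any $x\notin B$. Assumption~\ref{ass} holds, and for $f(y)=y_1$ we have
$0<\sigma_A^2(f)<\infty$ because $w$ is bounded and positive on $B\times B$.
Until they hit $B$ the proposals are all accepted and form a Gaussian random
walk. Therefore
\[
  \P(\Omega_+)\leq\sum_{k=1}^\infty\mathcal N(x,kI_3)(B)
  \leq\frac{4\pi}{3}\sum_{k=1}^\infty(2\pi k)^{-3/2}<0.7 .
\]
Whichever constant is assigned to $0/0$, the distribution of
$\sqrt n(A_n(f)-\E_\mu(f))$ under $\P$ has an atom of mass larger than $0.3$
for every $n$. So it does not converge to $\mathcal N(0,\sigma_A^2(f))$.
\end{example}

\subsection{Strong law of large numbers}

The strong law \cite[Theorem~14]{RS20} was not needed above, but it follows
quickly from the same lemmas. Here, and only here, we use Birkhoff's theorem in
the following form: the averages of a stationary sequence of integrable random
variables converge almost surely, see \cite[Chapter~10]{Kal02}.

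\begin{corollary}
Suppose that Assumption~\ref{ass} holds. Then $A_n(f)\to\E_\mu(f)$ holds
$\P_+$-a.s.\ for every $f\in L^1(\mu)$ and every initial distribution.
\end{corollary}

\begin{proof}
For $g\in L^1(\mu)$ let $C$ be the event that
$\frac1n\sum_{k=1}^nw(X_k,Y_k)g(Y_k)\to\E_\mu(g)$. Under $\P^*$ these averages
converge a.s.\ by Birkhoff's theorem. The first part of Lemma~\ref{lem:char},
with $h(x,y)=w(x,y)g(y)-\E_\mu(g)$, identifies the limit, so that $\P^*(C)=1$.
Hence $C$ has probability one for every initial distribution with a density
w.r.t.~$\mu$. As $C$ is not affected by deleting the first $m$ steps, the first
part of Lemma~\ref{lem:start} gives $\P(C\mid F_m)=1$ for all $m$, and thus
$\P_+(C)=1$. Apply this to $g=f$ and $g=1$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The CLT for the MH importance sampling estimator comes down to the two
identities \eqref{eq:w} and \eqref{eq:a}. By the first, the summands are
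conditionally centered, which removes the linear term from the expansion of
the characteristic function. This is why no autocorrelation appears in
$\sigma_A^2(f)$. The Markov chain then enters only through the coefficient of
$\theta^2$ in \eqref{eq:rec}, where convergence without any rate is enough. The
second identity provides this convergence and also removes the dependence on
the initial distribution.

\begin{thebibliography}{VHF20}

\bibitem[AG11]{AG11}
S.~Asmussen and P.~W. Glynn, \emph{A new proof of convergence of MCMC via the
ergodic theorem}, Statist. Probab. Lett. \textbf{81} (2011), 1482--1485.

\bibitem[Bil61]{Bil61}
P.~Billingsley, \emph{The Lindeberg--L\'evy theorem for martingales}, Proc.
Amer. Math. Soc. \textbf{12} (1961), 788--792.

\bibitem[CR96]{CR96}
G.~Casella and C.~P. Robert, \emph{Rao-Blackwellisation of sampling schemes},
Biometrika \textbf{83} (1996), 81--94.

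\bibitem[DP18]{DP18}
B.~Delyon and F.~Portier, \emph{Asymptotic optimality of adaptive importance
sampling}, arXiv:1806.00989 (2018).

\bibitem[Fog69]{Fog69}
S.~R. Foguel, \emph{The ergodic theory of Markov processes}, Van Nostrand
Reinhold, New York, 1969.

\bibitem[For26]{For26}
P.~Forr\'e, \emph{A direct route to Markov chain convergence via asymptotic
equivalence with the target}, arXiv:2608.03353 (2026).

\bibitem[Ibr63]{Ibr63}
I.~A. Ibragimov, \emph{A central limit theorem for a class of dependent random
variables}, Theory Probab. Appl. \textbf{8} (1963), 83--89.

\bibitem[Kal02]{Kal02}
O.~Kallenberg, \emph{Foundations of modern probability}, second ed., Springer,
New York, 2002.

\bibitem[MT93]{MT93}
S.~P. Meyn and R.~L. Tweedie, \emph{Markov chains and stochastic stability},
Springer, London, 1993.

\bibitem[MT96]{MT96}
K.~L. Mengersen and R.~L. Tweedie, \emph{Rates of convergence of the Hastings
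and Metropolis algorithms}, Ann. Statist. \textbf{24} (1996), 101--121.

\bibitem[MW00]{MW00}
M.~Maxwell and M.~Woodroofe, \emph{Central limit theorems for additive
functionals of Markov chains}, Ann. Probab. \textbf{28} (2000), 713--724.

\bibitem[RR06]{RR06}
G.~O. Roberts and J.~S. Rosenthal, \emph{Harris recurrence of
Metropolis-within-Gibbs and trans-dimensional Markov chains}, Ann. Appl.
Probab. \textbf{16} (2006), 2123--2139.

\bibitem[RS20]{RS20}
D.~Rudolf and B.~Sprungk, \emph{On a Metropolis--Hastings importance sampling
estimator}, Electron. J. Stat. \textbf{14} (2020), 857--889. Statement numbers
refer to arXiv:1805.07174.

\bibitem[SK18]{SK18}
I.~Schuster and I.~Klebanov, \emph{Markov chain importance sampling -- a highly
efficient estimator for MCMC}, arXiv:1805.07179 (2018).

\bibitem[Tie94]{Tie94}
L.~Tierney, \emph{Markov chains for exploring posterior distributions}, Ann.
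Statist. \textbf{22} (1994), 1701--1728.

\bibitem[VHF20]{VHF20}
M.~Vihola, J.~Helske, and J.~Franks, \emph{Importance sampling type estimators
based on approximate marginal Markov chain Monte Carlo}, Scand. J. Stat.
\textbf{47} (2020), 1339--1376.

\end{thebibliography}

\end{document}
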